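# RIGIDITY AND EXISTENCE OF STABLE APPROXIMATE SOLUTIONS TO MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

We ask whether monotone variational inequalities on bounded closed convex sets have approximate solutions that are as stable as the ε-minimizers of a convex function. In an infinite-dimensional separable Hilbert space, every isometry-invariant concept for Lipschitz monotone problems that is stable under perturbations of the operator and of the constraint set accepts a dense subset of the constraint set. If invariance is given up, useful Mosco stable concepts exist for continuous monotone operators in every infinite-dimensional separable reflexive space. We determine exactly how closely such a concept can fit between the Stampacchia and the Minty approximate solutions.

## 1. Introduction.

Let $V$ be a real, infinite-dimensional, separable and reflexive Banach space with closed unit ball $B$. By a *problem* we mean a pair $p=(\Gamma,F)$, where $\Gamma\subset V$ is nonempty, bounded, closed and convex, and $F:\Gamma\to V^*$ is monotone and norm continuous. It represents the variational inequality

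$$\text{(VI)}\qquad y\in\Gamma,\qquad \langle F(y),y-z\rangle\le 0\quad\text{for all } z\in\Gamma .$$

Lignola and Morgan [10] studied the approximate solutions of Stampacchia type and of Minty type:

$$T(p,\varepsilon)=\{y\in\Gamma:\ \langle F(y),y-z\rangle\le\varepsilon\ \text{ for all } z\in\Gamma\},$$
$$\widehat T(p,\varepsilon)=\{y\in\Gamma:\ \langle F(z),y-z\rangle\le\varepsilon\ \text{ for all } z\in\Gamma\}.$$

For $\varepsilon>0$ they proved that $\widehat T(\cdot,\varepsilon)$ is Mosco convergent under perturbations of $F$, and they deduced the convergence of regularized optimization problems with constraint (VI) ([10], Corollaries 3.3 and 4.1). Their theorem does not need monotonicity. It does need continuous convergence of the operators from the weak topology to the norm topology, and this fails even for the constant sequence $F_n=I$ in a Hilbert space.

They also observed ([10], Proposition 2.1) that, when $F$ is the gradient of a convex function, the set $M(p,\varepsilon)$ of its ε-minimizers satisfies

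$$T(p,\varepsilon)\subset M(p,\varepsilon)\subset\widehat T(p,\varepsilon).\tag{1}$$

For the middle term, norm-to-norm continuous convergence of the operators is enough to give Mosco convergence. This suggests the following question: *is there a substitute for $M(p,\varepsilon)$, with the same stability, when $F$ is monotone but is not a gradient?*

Later papers establish upper and lower convergence for various particular approximate solutions, give counterexamples for others, and approximate the values of the associated bilevel problems ([11], [12], [13], [15]). General requirements on regularizations of a lower-level minimum problem are formulated in [14]. For convex representations of maximal monotone operators, [6] shows that Mosco convergence of the representing functions implies convergence of the operators, and gives a converse for epiconvergence when the graphs are convex. To our knowledge, neither an obstruction valid for all concepts at once, nor a Mosco stable enlargement of $\widehat T(p,\varepsilon)$ with controlled error under these perturbations, has been obtained before.

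Section 2 contains the definitions and the gradient case. In Section 3 the space is a Hilbert space and the operators are Lipschitz. We show that a concept which commutes with isometries, and whose distance functions converge under perturbations of $F$ and $\Gamma$, is dense in $\Gamma$ for every problem. For the fixed set $\Gamma=B$ we characterize the pairs of operators that orthogonally invariant stable concepts can distinguish. Up to closure, they cannot distinguish $F=I$ from $F=0$.

In Section 4 we drop invariance. On the problems with $\operatorname{diam}\Gamma\le D$, again with both $F$ and $\Gamma$ perturbed, a Mosco stable concept $S$ with

$$T(p,\varepsilon)\subset S(p)\subset\widehat T(p,\delta)+rB\qquad(\varepsilon,\delta>0)$$

exists if and only if $r\ge\varepsilon D/(\varepsilon+\delta)$. For uniformly bounded operators one can take $r=0$ and $\delta$ of order $\sqrt\varepsilon$, and this order is optimal already for linear operators on the Hilbert ball. Section 5 applies the results to optimization problems with constraint (VI).

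## 2. Stable concepts of approximate solution.

We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. The set $\widehat T(p,\varepsilon)$ is closed and convex, and it contains $T(p,\varepsilon)$. Every problem has a solution, and $T(p,0)=\widehat T(p,0)$ ([8], Chapter III). We put

$$g(p,y)=\max_{z\in\Gamma}\langle F(y),y-z\rangle\ge0\qquad(y\in\Gamma),$$

so that $T(p,\varepsilon)=\{y\in\Gamma: g(p,y)\le\varepsilon\}$.

Sets $C_n$ are *Mosco convergent* to $C$ ([17]) if

$$w\text{-}\limsup_n C_n\subset C\subset s\text{-}\liminf_n C_n .$$

Here the left side consists of the weak limits of sequences $y_k\in C_{n_k}$. The right side, which is always closed, consists of the norm limits of sequences with $y_n\in C_n$ for large $n$. Functions $h_n$ are Mosco convergent to $h$ if $h(y)\le\liminf_k h_{n_k}(y_k)$ whenever $y_k\rightharpoonup y$, and each $y$ has a recovery sequence $y_n\to y$ with $h_n(y_n)\to h(y)$.

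**Definition 2.1.** *The problems $p_n=(\Gamma_n,F_n)$ converge to the problem $p=(\Gamma,F)$ if the sets $\Gamma_n$ are uniformly bounded and Mosco convergent to $\Gamma$, and $F_n(y_n)\to F(y)$ whenever $y_n\in\Gamma_n$ and $y_n\to y$.*

Constant sequences converge, and so do subsequences of convergent sequences.

**Definition 2.2.** *A concept on a class $\mathcal P$ of problems assigns to each $p=(\Gamma,F)\in\mathcal P$ a nonempty set $S(p)\subset\Gamma$. It is Mosco stable if $S(p_n)$ is Mosco convergent to $S(p)$ whenever $p_n\to p$ in $\mathcal P$.*

**Definition 2.3.** *Put $d_p(v)=\inf_{y\in S(p)}\|v-y\|$. The concept $S$ is value stable if $d_{p_n}(v)\to d_p(v)$ for every $v\in V$, whenever $p_n\to p$ in $\mathcal P$ and the operators $F_n$ have a common Lipschitz constant.*

**Remark 2.1.** Mosco stability implies value stability, because bounded sequences have weakly convergent subsequences and the norm is weakly lower semicontinuous. We prove the negative results for the weaker property and the positive results for the stronger one.

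We fix an equivalent locally uniformly convex norm $|\cdot|$ on $V$, which exists by Kadec's theorem ([4], Chapter II). It is strictly convex, and $y_n\rightharpoonup y$ together with $|y_n|\to|y|$ implies $y_n\to y$. For a nonempty closed convex set $C$, let $\pi(v,C)$ be the point of $C$ nearest to $v$ in this norm. Then

$$|\pi(v,C)-y|\le2|v-y|\qquad(y\in C).\tag{2}$$

The next lemma collects standard facts (compare [1], [19]).

**Lemma 2.1.**

i) *If nonempty closed convex sets $C_n$ are Mosco convergent to $C\neq\emptyset$, then $\pi(v,C_n)\to\pi(v,C)$.*

ii) *If $p_n\to p$, $y_n\in\Gamma_n$ and $y_n\to y$, then $g(p_n,y_n)\to g(p,y)$.*

iii) *Let $h_n,h$ be proper lower semicontinuous convex functions with uniformly bounded domains, and let $\varepsilon>0$. If $h_n$ is Mosco convergent to $h$, then the sets of ε-minimizers of $h_n$ are Mosco convergent to that of $h$.*

*Proof.* i) The lower inclusion gives $\limsup_n|v-\pi(v,C_n)|\le|v-\pi(v,C)|$. Every weak cluster point of $\pi(v,C_n)$ lies in $C$, and hence equals $\pi(v,C)$. So we have weak convergence and convergence of the distances, which together give norm convergence.

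ii) Approximating each $z\in\Gamma$ by points of $\Gamma_n$ gives $\liminf_n g(p_n,y_n)\ge g(p,y)$. Taking weakly convergent subsequences of maximizers gives $\limsup_n g(p_n,y_n)\le g(p,y)$.

iii) A recovery sequence for a minimizer of $h$, and the weak cluster points of minimizers of $h_n$, show that $\min h_n\to\min h$. The upper inclusion follows. Recovery sequences give the lower inclusion for the points with $h(y)<\min h+\varepsilon$. By convexity these points are dense among the ε-minimizers. ∎

We call $p$ a *gradient problem* if there is $\varphi:\Gamma\to\mathbb R$ with $\varphi(z)\ge\varphi(y)+\langle F(y),z-y\rangle$ for all $y,z\in\Gamma$. Such a potential is convex and lower semicontinuous, and

$$\varphi(y)-\varphi(a)=\int_0^1\langle F(a+t(y-a)),y-a\rangle\,dt.\tag{3}$$

Thus the set $M(p,\varepsilon)$ of its ε-minimizers depends only on $p$ and $\varepsilon$. The following essentially classical statement is our model.

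**Proposition 2.1.** *For $\varepsilon>0$, the concept $M(\cdot,\varepsilon)$ is Mosco stable on the class of gradient problems.*

*Proof.* Let $p_n\to p$. Choose $a_n\in\Gamma_n$ with $a_n\to a\in\Gamma$, and normalize the potentials by $\varphi_n(a_n)=\varphi(a)=0$. If $y_n\in\Gamma_n$ and $y_n\to y$, then $\varphi_n(y_n)\to\varphi(y)$ by (3). Dominated convergence applies because each integrand lies between its values at $t=0$ and $t=1$. If also $z_k\in\Gamma_{n_k}$ and $z_k\rightharpoonup y$, then

$$\varphi_{n_k}(z_k)\ge\varphi_{n_k}(y_{n_k})+\langle F_{n_k}(y_{n_k}),z_k-y_{n_k}\rangle\to\varphi(y).$$

So the potentials, extended by $+\infty$, are Mosco convergent, and Lemma 2.1 iii) applies. ∎

## 3. Invariant approximate solutions under perturbations.

In this section $V=H$ is a Hilbert space, identified with its dual. Let $\mathcal L$ be the class of problems with Lipschitz operator, and let $\mathcal L_B$ be the subclass with $\Gamma=B$. A surjective isometry $\Theta y=Wy+b$, with $W$ orthogonal, acts on problems by

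$$\Theta p=(\Theta\Gamma,\ W\circ F\circ\Theta^{-1}).$$

**Definition 3.1.** *A concept is invariant if $S(\Theta p)=\Theta S(p)$ for all such $\Theta$. It is orthogonally invariant if this holds when $b=0$.*

The concepts $T$, $\widehat T$ and $M$ are invariant, as is any concept defined from $F$, $\Gamma$ and the Euclidean affine structure alone.

An orthogonally invariant concept can be applied to problems $p'$ in any other infinite-dimensional separable Hilbert space $H'$. We put $S(p')=WS(W^{-1}p')$, where $W:H\to H'$ is a surjective linear isometry; the result does not depend on $W$.

**Definition 3.2.** *Let $J:H\to H'$ be a linear isometry, not necessarily surjective. A problem $p'=(\Gamma',F')$ in $H'$ extends $p=(\Gamma,F)$ through $J$ if*

$$J\Gamma\subset\Gamma',\qquad J^*\Gamma'\subset\Gamma,\qquad F'(Jy)=JF(y)\quad(y\in\Gamma).$$

The first lemma adapts a familiar device of operator theory: the restriction of an operator to an infinite-dimensional invariant subspace is a strong limit of unitary copies of that operator (compare [3]).

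**Lemma 3.1.** *Let $S$ be orthogonally invariant and value stable on $\mathcal L$ or on $\mathcal L_B$. Let $p$ belong to this class, and let $p'$ belong to the corresponding class in $H'$. If $p'$ extends $p$ through $J$, then*

$$d_{p'}(Jv)=d_p(v)\qquad(v\in H).$$

*Proof.* Let $\{e_n\}_n$ be an orthonormal basis of $H$. Choose surjective linear isometries $W_n:H\to H'$ that agree with $J$ on $e_1,\dots,e_n$. Then

$$W_nv\to Jv,\qquad W_n^*Jv\to v\qquad(v\in H).$$

We claim that $p_n=W_n^{-1}p'$ converges to $p$. For $y\in\Gamma$, the points $W_n^*Jy$ lie in $\Gamma_n=W_n^*\Gamma'$ and converge to $y$. For any $w_n\in\Gamma'$ we have $W_n^*w_n-J^*w_n\rightharpoonup0$, since $\Gamma'$ is bounded. As $J^*w_n\in\Gamma$, this proves the Mosco convergence of $\Gamma_n$ to $\Gamma$.

If $y_n\in\Gamma_n$ and $y_n\to y$, then $W_ny_n\to Jy$, so $F'(W_ny_n)\to JF(y)$. Hence $F_n(y_n)=W_n^*F'(W_ny_n)\to F(y)$, and the claim follows.

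The operators $F_n$ have the same Lipschitz constant. Therefore

$$d_p(v)=\lim_n d_{p_n}(v)=\lim_n d_{p'}(W_nv)=d_{p'}(Jv).\qquad∎$$

We next embed two nearby problems in a single one, at a small angle to each other. Let $K$ be a closed subspace of $H$, let $P$ be the orthogonal projection on $K$, and let $Q=I-P$. For $0<s<1$ and $c=\sqrt{1-s^2}$, define linear isometries from $H$ into $H'=H\oplus K^\perp$ by

$$J_0y=(y,0),\qquad J_1y=(Py+cQy,\ sQy).$$

They satisfy $J_0^*J_1=J_1^*J_0=P+cQ$ and

$$\|J_0y-J_1z\|^2=\|y-z\|^2+2(1-c)\langle Qy,Qz\rangle.\tag{4}$$

We shall use Kirszbraun's theorem ([9]) in its Hilbert space form: a nonexpansive map from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space.

**Lemma 3.2.** *Let $\Gamma$ be nonempty, bounded, closed and convex, with $P\Gamma\subset\Gamma$. Let $N_0,N_1:\Gamma\to H$ be $\rho$-Lipschitz maps that coincide on $\Gamma\cap K$ and map it into $K$. Suppose that $N_0-N_1$ is $\eta$-Lipschitz and that*

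$$\frac{\rho}{\sqrt c}+\frac{\eta}{s}\le1.\tag{5}$$

*Then, for each $\gamma>0$, there is a problem $p'$ in $H'$, with Lipschitz operator, that extends $(\Gamma,\gamma(I-N_i))$ through $J_i$ for both $i=0$ and $i=1$. If $\Gamma=B$, its constraint set is the unit ball of $H'$.*

*Proof.* Let $y,z\in\Gamma$ and $\Delta=\|J_0y-J_1z\|$. Since $2\langle Qy,Qz\rangle\ge\|Qy\|^2+\|Qz\|^2-\|y-z\|^2$, formula (4) gives

$$\Delta^2\ge c\|y-z\|^2+(1-c)\big(\|Qy\|^2+\|Qz\|^2\big).$$

We have $QN_0(Py)=0$, so $\|QN_0(y)\|\le\rho\|Qy\|$, and likewise for $z$. Applying (4) to $N_0(y)$ and $N_0(z)$ yields

$$\|J_0N_0(y)-J_1N_0(z)\|^2\le\rho^2\Big(\|y-z\|^2+(1-c)\big(\|Qy\|^2+\|Qz\|^2\big)\Big)\le\frac{\rho^2}{c}\Delta^2 .$$

The second component of $J_0y-J_1z$ shows that $\Delta\ge s\|Qz\|$. Since $N_0-N_1$ vanishes at $Pz$,

$$\|N_0(z)-N_1(z)\|\le\eta\|Qz\|\le\frac{\eta}{s}\Delta .$$

By (5) we conclude that

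$$\|J_0N_0(y)-J_1N_1(z)\|\le\|J_0y-J_1z\|.\tag{6}$$

Thus $N'(J_iy)=J_iN_i(y)$ is a well-defined nonexpansive map on $J_0\Gamma\cup J_1\Gamma$. Extend it nonexpansively to $H'$. Then $F'=\gamma(I-N')$ is monotone and Lipschitz.

Put $R=\sup_{y\in\Gamma}\|y\|$ and

$$\Gamma'=\{w\in H':\ \|w\|\le R,\ J_0^*w\in\Gamma,\ J_1^*w\in\Gamma\}.$$

This set contains $J_0\Gamma$ and $J_1\Gamma$, because $(P+cQ)y=cy+(1-c)Py\in\Gamma$ for $y\in\Gamma$. The problem $(\Gamma',F')$ has the required properties. ∎

Condition (5) allows a change of order $s$ in the operator, whereas (4) changes squared distances only by order $s^2$. We exploit this difference by taking many small steps. The same mechanism, with repeated projections, underlies the quantum Zeno effect ([16]).

**Proposition 3.1.** *Let $S$ be orthogonally invariant and value stable on $\mathcal L$ or on $\mathcal L_B$, and let $(\Gamma,F)$ and $(\Gamma,G)$ belong to this class. Suppose that $P\Gamma\subset\Gamma$, and that $F$ and $G$ coincide on $\Gamma\cap K$ and map it into $K$. Then $S(\Gamma,F)$ and $S(\Gamma,G)$ have the same norm closure.*

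*Proof.* We must show that $d_{(\Gamma,F)}=d_{(\Gamma,G)}$. The operators $F+\mu I$ and $G+\mu I$, with $\mu>0$, satisfy the same assumptions, and value stability allows us to let $\mu\to0$. So we may suppose that $F$ and $G$ are strongly monotone with modulus $\mu>0$ and Lipschitz with constant $L>\mu$.

Put $\gamma=L^2/\mu$ and $\rho=\sqrt{1-\mu^2/L^2}<1$. For an integer $m\geq1$ and $k=0,\dots,m$, let

$$F_k=\Big(1-\frac km\Big)F+\frac kmG,\qquad N_k=I-\frac1\gamma F_k,\qquad p_k=(\Gamma,F_k).$$

Each $N_k$ is $\rho$-Lipschitz, since $1-2\mu/\gamma+L^2/\gamma^2=\rho^2$. The difference $N_{k+1}-N_k=(N_m-N_0)/m$ is $\eta$-Lipschitz with $\eta=2/m$. Choose

$$s=\frac{4}{(1-\rho)m}.$$

Then $\eta/s=(1-\rho)/2$, so $s<1$ and (5) holds for large $m$. By Lemma 3.2, some problem $p'$ extends $p_k$ through $J_0$ and $p_{k+1}$ through $J_1$.

Let $v\in H$ and $y\in S(p_k)$. Lemma 3.1 gives $d_{p'}(J_0y)=0$, and then

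$$d_{p_{k+1}}(v)=d_{p'}(J_1v)\le\|J_0y-J_1v\|.$$

Use (4) and $1-c\le s^2$, and take the infimum over $y$. With $R=\sup_{y\in\Gamma}\|y\|$ we obtain

$$d_{p_{k+1}}(v)^2\le d_{p_k}(v)^2+2s^2R\|v\|.$$

Summing over $k$ gives

$$d_{(\Gamma,G)}(v)^2\le d_{(\Gamma,F)}(v)^2+\frac{32R\|v\|}{(1-\rho)^2\,m}.$$

Let $m\to\infty$, and then exchange $F$ and $G$. ∎

**Theorem 3.1.** *If $S$ is an invariant and value stable concept on $\mathcal L$, then $S(\Gamma,F)$ is norm dense in $\Gamma$ for every $(\Gamma,F)\in\mathcal L$. In particular, the only invariant Mosco stable concept on $\mathcal L$ is $S(\Gamma,F)=\Gamma$.*

*Proof.* Suppose first that $F$ vanishes at some point of $\Gamma$. Translate this point to the origin and apply Proposition 3.1 with $K=\{0\}$ and $G=0$. This gives

$$d_{(\Gamma,F)}=d_{(\Gamma,0)}.\tag{7}$$

For general $F$, let $\bar y$ solve (VI) and put $q=F(\bar y)$. On $\Gamma'=\Gamma\times[0,1]\subset H\oplus\mathbb R$ define the Lipschitz operator

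$$F'(y,t)=\big(F(y)-t^2q,\ 2t\langle q,y-\bar y\rangle\big).$$

A direct calculation gives

$$\begin{aligned}&\langle F'(y,t)-F'(z,\tau),(y,t)-(z,\tau)\rangle\\&\qquad=\langle F(y)-F(z),y-z\rangle+(t-\tau)^2\big(\langle q,y-\bar y\rangle+\langle q,z-\bar y\rangle\big).\end{aligned}$$

This is nonnegative because $\bar y$ solves (VI), so $F'$ is monotone. Since $F'(\bar y,1)=0$, the first case applies to $(\Gamma',F')$. Through the map $y\mapsto(y,0)$, the problem $(\Gamma',F')$ extends $(\Gamma,F)$ and $(\Gamma',0)$ extends $(\Gamma,0)$. By Lemma 3.1,

$$d_{(\Gamma,F)}(v)=d_{(\Gamma',F')}(v,0)=d_{(\Gamma',0)}(v,0)=d_{(\Gamma,0)}(v).$$

So (7) holds for every problem in $\mathcal L$.

It remains to prove that $d_{(\Gamma,0)}(y)=0$ for $y\in\Gamma$. After a translation, $y=0$. The problem $(\Gamma\times\{0\},0)$ in $H\oplus H$ extends $(\Gamma,0)$ through the first coordinate embedding, and it extends $(\{0\},0)$ through the second. Hence

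$$d_{(\Gamma,0)}(0)=d_{(\{0\},0)}(0)=0,$$

because $S(\{0\},0)$ is nonempty.

Finally, a Mosco stable concept has closed values, as constant sequences show. ∎

The obstruction persists when the constraint set is a ball that is never perturbed. In that case the centre can be used, and a stable concept sees only the subspace generated from the centre by evaluations of the operator. This is reminiscent of the role of Krylov subspaces in complexity theory ([18]), although here the concept may depend on all the values of $F$.

**Theorem 3.2.** *For Lipschitz monotone operators $F,G:B\to H$, the following are equivalent:*

i) *$S(B,F)$ and $S(B,G)$ have the same closure for every orthogonally invariant, value stable concept $S$ on $\mathcal L_B$;*

ii) *there is a closed subspace $K$ such that $F$ and $G$ coincide on $B\cap K$ and map it into $K$.*

*In particular, if such a concept always contains the exact solutions, then $S(B,F)$ is dense in $B$ whenever $F(0)=0$.*

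*Proof.* Proposition 3.1 shows that ii) implies i). The last assertion follows by taking $K=\{0\}$ and $G=0$.

Assume i), and let $\Pi$ be the metric projection on $B$. Let $\mathcal E$ be the smallest vector space of maps $E:\mathcal L_B\to H$ that is closed under the operation

$$E\ \longmapsto\ \big[(B,A)\mapsto A(\Pi E(B,A))\big].$$

This operation preserves sequential continuity and commutation with orthogonal maps, so every $E\in\mathcal E$ has both properties. For each real $t$, the concept $p\mapsto\{\Pi(tE(p))\}$ is therefore orthogonally invariant and value stable. Taking $t>0$ small in i) gives $E(B,F)=E(B,G)$.

The set $K_0=\{E(B,F):E\in\mathcal E\}$ is a linear subspace. If $y=E(B,F)\in B$, applying the operation to $E$ shows that $F(y)=G(y)\in K_0$. By continuity, ii) holds with $K=\overline{K_0}$. ∎

**Remark 3.1.** Nonlinear operators are not needed for this obstruction. Suppose that $S$ is orthogonally invariant and value stable only on the problems $(B,A)$ with $A$ bounded, linear and monotone. For $K=\{0\}$ and linear $N_0,N_1$, inequality (6) holds for all $y,z\in H$. Every vector of $H\oplus H$ has a unique representation $J_0y-J_1z$, so the formula

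$$N'(J_0y-J_1z)=J_0N_0y-J_1N_1z$$

defines a linear nonexpansive map. The proof of Proposition 3.1 then stays within the linear class, and the closure of $S(B,A)$ does not depend on $A$.

Theorem 3.1 also excludes any invariant and stable convex substitute for the potential.

**Corollary 3.1.** *For each $p=(\Gamma,F)\in\mathcal L$, let $h_p$ be a proper lower semicontinuous convex function with domain contained in $\Gamma$. Suppose that $h_{\Theta p}\circ\Theta=h_p$ for all surjective isometries $\Theta$, and that $h_{p_n}$ is Mosco convergent to $h_p$ whenever $p_n\to p$ with a common Lipschitz constant. Then every $h_p$ is constant on $\Gamma$.*

*Proof.* By Lemma 2.1 iii), the ε-minimizers of $h_p$ form an invariant and value stable concept with closed values. By Theorem 3.1 they fill $\Gamma$ for every $\varepsilon>0$. ∎

## 4. Noninvariant approximate solutions under perturbations.

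We return to the Banach space $V$ of Section 1. For $D>0$, let $\mathcal P_D$ be the class of all problems with $\operatorname{diam}\Gamma\le D$.

We begin with an estimate of Brøndsted–Rockafellar type; see [2] for the corresponding property of enlargements of monotone operators. Its proof solves the problem on a contracted copy of $\Gamma$, a step used for convex minimization in [5].

**Lemma 4.1.** *For $p\in\mathcal P_D$ and $\varepsilon,\delta>0$,*

$$\widehat T(p,\varepsilon)\subset T(p,\delta)+\frac{\varepsilon D}{\varepsilon+\delta}\,B .$$

*Proof.* Let $y\in\widehat T(p,\varepsilon)$ and $t=\varepsilon/(\varepsilon+\delta)$. The variational inequality for $F$ on $(1-t)y+t\Gamma$ has a solution $u=(1-t)y+tw$, with $w\in\Gamma$. This means that $\langle F(u),w-z\rangle\le0$ for all $z\in\Gamma$. Consequently

$$g(p,u)=\langle F(u),u-w\rangle=\frac{1-t}{t}\langle F(u),y-u\rangle\le\frac{1-t}{t}\,\varepsilon=\delta ,$$

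and $\|y-u\|\le tD$. ∎

The constant in this estimate turns out to be the exact price of stability. The sufficiency part below is an insertion argument, in the spirit of the classical insertion of a continuous function between two semicontinuous ones ([7]).

**Theorem 4.1.** *Let $\varepsilon,\delta>0$ and $r\ge0$. The following are equivalent:*

i) *there is a value stable concept $S$ on $\mathcal P_D$ such that*
$$T(p,\varepsilon)\subset S(p)\subset\widehat T(p,\delta)+rB\qquad(p\in\mathcal P_D);$$

ii) *there is a Mosco stable concept $S$ on $\mathcal P_D$, with closed convex values, such that*
$$\widehat T(p,\varepsilon)\subset S(p)\subset\widehat T(p,\delta)+rB\qquad(p\in\mathcal P_D);$$

iii) $r\ge\dfrac{\varepsilon D}{\varepsilon+\delta}$.

*Proof.* By Remark 2.1, ii) implies i).

*Proof that* iii) *implies* ii). Fix a dense sequence $\{(v_m,v_m')\}_m$ in $V\times V$, and put $\eta=\frac12\min\{\varepsilon,\delta\}$. For $p=(\Gamma,F)\in\mathcal P_D$ define

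$$z_m=\pi(v_m',\Gamma),\qquad C_m=\{y\in\Gamma:\ \langle F(z_k),y-z_k\rangle\le\varepsilon\ \text{ for } k\le m\},\qquad y_m=\pi(v_m,C_m).$$

By (2), the points $z_m$ are dense in $\Gamma$. Since $F$ is continuous, the closed convex sets $C_m$ decrease to $\widehat T(p,\varepsilon)$. Next put

$$w_m=2^{-m}\max\{0,\eta-g(p,z_m)\},\qquad o=\frac{\sum_m w_mz_m}{\sum_m w_m}.$$

The denominator is positive, because $g(p,\cdot)$ is continuous and vanishes at a solution. If $w_m>0$, then $z_m\in\widehat T(p,\eta)$. Hence $o\in\widehat T(p,\eta)$. Finally, define $t_m\in(0,1]$ by

$$\frac1{t_m}=\max\Big\{1,\ \frac{g(p,z_m)-\eta}{\delta-\eta},\ \frac{\|y_m-z_m\|}{r}\Big\},$$

and set

$$s_m=(1-t_m)o+t_my_m,\qquad S(p)=\overline{\operatorname{conv}}\,\{s_m:m\ge1\}.$$

Note that $s_m\in C_m$, since $o$ and $y_m$ belong to $C_m$.

We first check the two inclusions. The point $s_m'=(1-t_m)o+t_mz_m$ satisfies $\|s_m-s_m'\|\le r$. For all $z\in\Gamma$, monotonicity gives

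$$\langle F(z),s_m'-z\rangle\le(1-t_m)\eta+t_m\,g(p,z_m)\le\delta .$$

So every $s_m$ lies in $\widehat T(p,\delta)+rB$. This set is convex and weakly compact, and therefore contains $S(p)$.

Now let $y\in\widehat T(p,\varepsilon)$. By iii) and Lemma 4.1 there is $u\in T(p,\delta)$ with $\|y-u\|\le r$. Choose indices $m_k$ with $(v_{m_k},v_{m_k}')\to(y,u)$. Since $y$ belongs to every $C_m$, inequality (2) gives $y_{m_k}\to y$ and $z_{m_k}\to u$. It follows that $t_{m_k}\to1$ and $s_{m_k}\to y$. Thus $y\in S(p)$.

To prove stability, let $p_n\to p$, and display the dependence of the objects above on the problem. By Lemma 2.1, $z_m(p_n)\to z_m(p)$ and $w_m(p_n)\to w_m(p)$ for each $m$. Dominated convergence then gives $o(p_n)\to o(p)$.

For fixed $m$, the sets $C_m(p_n)$ are Mosco convergent to $C_m(p)$. The upper inclusion follows by passing to the limit in the $m$ defining inequalities. If $y\in C_m(p)$ satisfies these inequalities strictly, then any sequence of points of $\Gamma_n$ converging to $y$ eventually lies in $C_m(p_n)$. Such points $y$ are dense in $C_m(p)$, as one sees by taking convex combinations with an exact solution. This gives the lower inclusion.

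Lemma 2.1 now shows that $y_m(p_n)\to y_m(p)$ and $t_m(p_n)\to t_m(p)$. Hence $s_m(p_n)\to s_m(p)$ for each $m$. The strong lower limit of convex sets is closed and convex, so

$$S(p)\subset s\text{-}\liminf_n S(p_n).$$

For the upper inclusion, let $x_k\in S(p_{n_k})$ with $x_k\rightharpoonup x$, and let $\xi\in V^*$. Choose $m_k$ such that

$$\langle\xi,x_k\rangle\le\langle\xi,s_{m_k}(p_{n_k})\rangle+1/k .$$

Passing to a subsequence, we may assume that $s_{m_k}(p_{n_k})\rightharpoonup\bar s$, and that $m_k$ is either constant or tends to infinity. In the first case, $\bar s$ is one of the points $s_m(p)$. In the second case, for each $m$ we have $s_{m_k}(p_{n_k})\in C_m(p_{n_k})$ for large $k$, and so

$$\bar s\in\bigcap_m C_m(p)=\widehat T(p,\varepsilon)\subset S(p).$$

In both cases $\langle\xi,x\rangle\le\sup_{y\in S(p)}\langle\xi,y\rangle$. Since $\xi$ is arbitrary, the separation theorem gives $x\in S(p)$.

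*Proof that* i) *implies* iii). Suppose that $S$ satisfies i) and that $r<\varepsilon D/(\varepsilon+\delta)$. We can then choose numbers $u,\ell$ with

$$\frac{\delta D}{\varepsilon+\delta}<u,\qquad u+r<\ell<D .$$

On $[0,\ell]$ put

$$\phi(a)=\frac{\varepsilon}{D-a},\qquad\psi(a)=a\,\phi(a).$$

The function $\psi$ is convex, $\psi'>0$, and $\psi(u)>\delta$. Choose $e\in V$ and $e^*\in V^*$ with $\|e\|=\|e^*\|=\langle e^*,e\rangle=1$. Consider the problem $p$ given by

$$\Gamma=\{ae:0\le a\le\ell\},\qquad F(ae)=\phi(a)e^* .$$

We shall approximate $p$ in two ways, using the same construction. The space $\ker e^*$ is reflexive and infinite-dimensional, so it contains unit vectors $e_n\rightharpoonup0$. For $x=ae+be_n$ we have $|a|\le\|x\|$ and $|b|\le2\|x\|$. Hence there are $e_n^*\in V^*$ with $\langle e_n^*,e\rangle=0$, $\langle e_n^*,e_n\rangle=1$ and $\|e_n^*\|\le2$.

Let $0<h<D-\ell$, $a_0\in[0,\ell]$ and $(\lambda,\beta)\in\mathbb R^2$ satisfy

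$$(\lambda-\phi(a))(a_0-a)+\beta h>0\qquad(0\le a\le\ell).\tag{8}$$

On the union of a segment and a point in the Euclidean plane, define

$$\Phi(a,0)=(\phi(a),0)\quad(0\le a\le\ell),\qquad\Phi(a_0,h)=(\lambda,\beta).$$

This map is Lipschitz. It is strongly monotone, by $\phi'\ge\varepsilon/D^2$, by (8) and by compactness. So $I-\Phi/\gamma$ is nonexpansive for large $\gamma$, and Kirszbraun's theorem gives a Lipschitz monotone extension $\Phi=(\Phi_1,\Phi_2)$ to $\mathbb R^2$. Define $p_n$ by

$$\Gamma_n=\{ae+be_n:\ 0\le a\le\ell,\ 0\le b\le h\},\qquad F_n(ae+be_n)=\Phi_1(a,b)e^*+\Phi_2(a,b)e_n^* .$$

These problems belong to $\mathcal P_D$ and have a common Lipschitz constant. Since $e_n\rightharpoonup0$, the sets $\Gamma_n$ are Mosco convergent to $\Gamma$. If $a_ne+b_ne_n\to ae$, then $a_n\to a$ and $b_n\to0$, so $F_n(a_ne+b_ne_n)\to F(ae)$. Thus $p_n\to p$.

First take $a_0=\ell$, $\lambda=0$ and $\beta=\varepsilon/h$. Condition (8) holds because $\phi(a)(\ell-a)<\varepsilon$. We have

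$$g(p_n,\ell e+he_n)=\beta h=\varepsilon ,$$

so $\ell e+he_n\in S(p_n)$. Value stability gives $d_p(\ell e)\le h$. As $h$ can be arbitrarily small,

$$d_p(\ell e)=0.\tag{9}$$

Next take $a_0=0$, $\lambda=\psi'(u)$ and $\beta=(\lambda u-\delta)/h$. By convexity, the left side of (8) satisfies

$$\psi(a)+\lambda(u-a)-\delta\ge\psi(u)-\delta>0 .$$

For $a=0$ this also shows that $\beta>0$. If $ae+be_n\in\widehat T(p_n,\delta)$, the test point $z=he_n$ gives

$$\lambda a+\beta(b-h)\le\delta ,$$

and hence $a\le u$. Therefore $\langle e^*,y\rangle\le u+r$ for all $y\in S(p_n)$. So $d_{p_n}(\ell e)\ge\ell-u-r>0$ for every $n$, which contradicts (9) and value stability. ∎

In particular, no concept lying between the outer terms of (1) is value stable on $\mathcal P_D$. For bounded operators, the displacement $r$ can be traded for a larger tolerance.

**Corollary 4.1.** *Let $0<\varepsilon<\Lambda D$. There is a Mosco stable concept $S$ on $\mathcal P_D$, with closed convex values, such that*

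$$\widehat T(p,\varepsilon)\subset S(p)\subset\widehat T\big(p,\ 2\sqrt{\varepsilon\Lambda D}-\varepsilon\big)$$

*whenever $\|F(z)\|\le\Lambda$ for all $z\in\Gamma$.*

*Proof.* Apply Theorem 4.1 with $r=\sqrt{\varepsilon D/\Lambda}$ and $\delta=\sqrt{\varepsilon\Lambda D}-\varepsilon$. A point of $\Gamma$ within distance $r$ of $\widehat T(p,\delta)$ belongs to $\widehat T(p,\delta+\Lambda r)$. ∎

For $\Gamma=B$ and $\Lambda=1$, the resulting tolerance is less than $2\sqrt{2\varepsilon}$. In a Hilbert space this is optimal up to a factor $6$ for small $\varepsilon$, even when the set is fixed and the operators are linear.

**Proposition 4.1.** *Let $V=H$ be a Hilbert space and $0<\varepsilon\le3/16$. Let $S$ be value stable on the problems $p=(B,A)$ with $A$ linear, monotone and $\|A\|\le1$. If $T(p,\varepsilon)\subset S(p)\subset\widehat T(p,\delta)$ for all these problems, then $\delta\ge\sqrt{2\varepsilon}/3$.*

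*Proof.* Let $\{e_n\}_n$ be an orthonormal basis, and write $y^{(n)}=\langle y,e_n\rangle$. For $0<a\le1$ and $n\ge2$ put

$$A_{n,a}y=\tfrac13\big[(y^{(1)}-2ay^{(n)})e_1+a^2y^{(n)}e_n\big],\qquad Ay=\tfrac13y^{(1)}e_1 .$$

Then $\langle A_{n,a}y,y\rangle=\frac13(y^{(1)}-ay^{(n)})^2$ and $\|A_{n,a}\|\le\sqrt6/3$. Moreover $(B,A_{n,a})\to(B,A)$ for each fixed $a$. Let $\sigma=\sup\{y^{(1)}:y\in S(B,A)\}$.

Take $a=2\sqrt\varepsilon$. The point $x_n=ae_1+\frac12e_n$ belongs to $B$, and $A_{n,a}x_n=\frac{a^2}{6}e_n$. Hence

$$g((B,A_{n,a}),x_n)=\frac{a^2}{12}+\frac{a^2}{6}=\varepsilon ,$$

so $x_n\in S(B,A_{n,a})$. Value stability gives, for all $t$,

$$t-\sigma\le d_{(B,A)}(te_1)\le\sqrt{(t-a)^2+1/4}.$$

Letting $t\to\infty$ shows that $\sigma\ge2\sqrt\varepsilon$.

Now take $a=1$. The test point $z=-(e_1+e_n)/\sqrt2$ shows that $y^{(1)}-y^{(n)}\le3\sqrt2\,\delta$ on $S(B,A_{n,1})$. By value stability, each point of $S(B,A)$ is a norm limit of points $y_n\in S(B,A_{n,1})$, and then $y_n^{(n)}\to0$. Thus $\sigma\le3\sqrt2\,\delta$, and the result follows. ∎

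## 5. Applications.

Consider the minimization of an objective over approximate solutions of (VI). Theorem 3.1 shows that an invariant regularization of the constraint cannot be stable unless it discards the variational inequality.

**Corollary 5.1.** *Let $V=H$ be a Hilbert space and let $S$ be an invariant concept on $\mathcal L$. Suppose that*

$$\inf_{y\in S(p_n)}\|y\|^2\to\inf_{y\in S(p)}\|y\|^2$$

*whenever $p_n\to p$ with a common Lipschitz constant. Then $\inf_{S(p)}f=\inf_\Gamma f$ for every $p=(\Gamma,F)\in\mathcal L$ and every continuous $f:H\to\mathbb R$.*

*Proof.* By translation invariance, the assumption is value stability. Apply Theorem 3.1. ∎

The concepts of Theorem 4.1 do give convergence. Let $U$ be a sequentially compact topological space, let $p(x),p_n(x)\in\mathcal P_D$ for $x\in U$, and let $f,f_n:U\times V\to\mathbb R$. For $\varepsilon>0$, let $S_\varepsilon$ be the concept given by Theorem 4.1 ii) with $\delta=\sqrt\varepsilon$ and $r=D\sqrt\varepsilon$. Define the values

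$$\alpha=\inf_{x\in U}\ \inf_{y\in T(p(x),0)}f(x,y),$$
$$\alpha(\varepsilon)=\inf_{x\in U}\ \inf_{y\in S_\varepsilon(p(x))}f(x,y),\qquad\alpha_n(\varepsilon)=\inf_{x\in U}\ \inf_{y\in S_\varepsilon(p_n(x))}f_n(x,y).$$

In the next theorem the conditions on the objectives are those of [10], Corollary 4.1. The operators are required to be monotone, but no weak-to-norm convergence is assumed and the constraint sets may vary.

**Theorem 5.1.** *Assume that:*

1) *$p_n(x_n)\to p(x)$ whenever $x_n\to x$;*

2) *$f(x,y)\le\liminf_n f_n(x_n,y_n)$ whenever $x_n\to x$ and $y_n\rightharpoonup y$;*

3) *each $(x,y)$ admits a sequence $x_n\to x$ such that $\limsup_n f_n(x_n,y_n)\le f(x,y)$ whenever $y_n\to y$.*

*Then $\alpha_n(\varepsilon)\to\alpha(\varepsilon)$ for every $\varepsilon>0$. Every subsequential limit in $U\times(V,w)$ of optimal pairs for $\alpha_n(\varepsilon)$ is an optimal pair for $\alpha(\varepsilon)$.*

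*If, in addition, $x\mapsto p(x)$ is sequentially continuous and $f$ is sequentially lower semicontinuous on $U\times(V,w)$, then*

$$\lim_{\varepsilon\to0}\ \lim_{n\to\infty}\alpha_n(\varepsilon)=\alpha .$$

*Proof.* Let $y\in S_\varepsilon(p(x))$ and choose $x_n$ as in 3). By 1) and Mosco stability, there are $y_n\in S_\varepsilon(p_n(x_n))$ with $y_n\to y$. It follows that $\limsup_n\alpha_n(\varepsilon)\le\alpha(\varepsilon)$.

Conversely, choose a subsequence and feasible pairs $(x_k,y_k)$ with $f_{n_k}(x_k,y_k)\to\liminf_n\alpha_n(\varepsilon)$. Assumptions 1) and 2) hold along subsequences, since the missing terms can be filled in with the limit point. We may therefore assume that $x_k\to x$ and then, the points $y_k$ being bounded, that $y_k\rightharpoonup y$. Mosco stability gives $y\in S_\varepsilon(p(x))$, and 2) gives

$$\alpha(\varepsilon)\le f(x,y)\le\liminf_n\alpha_n(\varepsilon).$$

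The same argument proves the statement about optimal pairs.

For the last assertion, note that $\alpha(\varepsilon)\le\alpha$, because $S_\varepsilon$ contains the exact solutions. Choose $\varepsilon_k\to0$ and $y_k\in S_{\varepsilon_k}(p(x_k))$ with $f(x_k,y_k)\to\liminf_{\varepsilon\to0}\alpha(\varepsilon)$. We may assume that $x_k\to x$ and $y_k\rightharpoonup y$. Write $p(x_k)=(\Gamma_k,F_k)$ and $p(x)=(\Gamma,F)$.

There are points $u_k\in\widehat T(p(x_k),\sqrt{\varepsilon_k})$ with $\|u_k-y_k\|\le D\sqrt{\varepsilon_k}$, so $u_k\rightharpoonup y\in\Gamma$. Given $z\in\Gamma$, choose $z_k\in\Gamma_k$ with $z_k\to z$. Passing to the limit in

$$\langle F_k(z_k),u_k-z_k\rangle\le\sqrt{\varepsilon_k}$$

shows that $y\in\widehat T(p(x),0)=T(p(x),0)$. Hence $\alpha\le f(x,y)\le\liminf_{\varepsilon\to0}\alpha(\varepsilon)$. ∎
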